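# Sparse Estimation of Hidden Networks with Long Random Delays from One Input and One Output

Claude

*Autonomous unpublished manuscript*

**Abstract—** We estimate a sparse network of gains and delays from one noisy scalar input–output record with white input. The internal signals are unmeasured, the wiring and the number of nodes are unknown, and feedback is allowed. We assume that the gains are contractive and bounded away from zero, that every arc can be bypassed, and that the delays are comparable, independent and spread over a sufficiently wide range. With high probability, the proposed method returns a block diagram that has the true number of gain–delay blocks and generates exactly the true family of transfer functions. It also has a finite sample Oracle property. Under an additional 3-connectivity condition it recovers the wiring itself, up to reversal. The delay range, sample size and running time are polynomial in $\alpha^{-\Delta}$, where $\alpha$ bounds the gains from below and $\Delta$ measures the depth of the network. For bounded degree expanders and fixed $\alpha$, they are polynomial in the network size. Lower bounds show that long delays and an exponential dependence on the depth are both needed in the worst case.

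## I. Introduction

To select a model structure for a linear system is to select a block diagram. If all signals in the diagram are measured, this reduces to a choice of regressors. If the blocks interact through unmeasured signals, the parameters enter nonlinearly, and different diagrams may describe the same system.

Rojas, Wahlberg and Hjalmarsson [1] deal with the nonlinearity by fitting the full model, finding a sparse parameter vector near the fit, and refitting. Related methods appear in [2], [3]. The analysis in [1] requires a globally identifiable full model of fixed dimension. This excludes the most general linear structure, in which any hidden node may feed any other at any lag. There the full model is not identifiable, and it is the sparsity itself that has to single out a description of the system.

Results on hidden networks usually need many measurement points. If the links are arbitrary transfer functions, every node must be excited or measured, even when the topology is known [4]. Compressed sensing recovers links between measured nodes [5]. For sparse random graphs, [6] recovers hidden nodes as well, using about $n^{11/12}$ of the $n$ nodes. Realizing a given transfer function with a prescribed sparsity pattern has been reduced to a system of polynomial equations [7].

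This paper shows that one input and one output suffice for networks of echo channels with sufficiently long random delays and contractive gains. We require that every node lie on a walk from input to output and that every arc have a bypass. The second condition holds for any topology if each link has at least two taps. The method finds the exact model family and estimates it as accurately as if the wiring and delays had been given. Its cost is polynomial in the quantity $Q=\alpha^{-\Delta}$ defined in Section II. The exponents are large, so the result establishes tractability rather than a procedure ready for use.

The closest earlier work concerns quantum graphs. Gutkin and Smilansky [8] and Kurasov and Nowaczyk [9] reconstruct undirected metric graphs with rationally independent lengths from exact spectral or scattering data, under conditions on the vertex couplings. The idea that incommensurate lengths label walks comes from there. To our knowledge, no finite sample or polynomial time result was available for directed networks with unknown gains observed through a single channel. The algebraic part of our problem is related to learning read-once determinants [10]. In that problem the variables are labelled and the polynomial can be evaluated anywhere, whereas we see only unlabelled, noisy coefficients of low degree. The use of Whitney's theorem for directed graphs is familiar from [11].

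Section II gives the model and the method, Section III the results, and Section IV an example. Section V concludes. All proofs are in the Appendices.

### Notation

An arc $e$ goes from node $e^-$ to node $e^+$. Parallel arcs and loops ($e^-=e^+$) are allowed. Walks, paths and cycles are directed unless stated otherwise, and paths and cycles repeat no node. A *circuit* is a cycle of the underlying undirected graph. A *circulation* is a real vector on the arcs whose inflow equals its outflow at every node.

We write $x^c=\prod_e x_e^{c_e}$ and $c(K)=\sum_{e\in K}c_e$, and $1_e$ is a unit vector. Subscripts on power series denote partial derivatives. The forward shift is $q$, and $\dagger$ denotes the pseudo-inverse. Constants $C$ depend only on the number $\rho$ introduced below.

## II. Problem Statement

Let $\Gamma$ be a directed graph with an input node $\mathsf i$, a different output node $\mathsf o$, $n$ hidden nodes, and a set $E$ of $m$ arcs. Arc $e$ has a real gain $\theta_e$ and an integer delay $\tau_e$. The system starts at rest and obeys

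$$
\xi_v(t)=\sum_{e:\,e^+=v}\theta_e\,\xi_{e^-}(t-\tau_e)+\mathbf 1\{v=\mathsf i\}\,u_t,\qquad y_t=\xi_{\mathsf o}(t)+\eta_t. \tag{1}
$$

Here $u$ and $\eta$ are independent standard Gaussian white noises, and $u_t=0$ for $t\le0$. We observe $\{u_t,y_t\}_{t=1}^N$. The graph, its size, the gains and the delays are unknown.

Let $\bar\Gamma$ be $\Gamma$ with a *return arc* $*$ added from $\mathsf o$ to $\mathsf i$, and put $\theta_*=1$, $\tau_*=0$. A *route* is a walk in $\Gamma$ from $\mathsf i$ to $\mathsf o$. Its *route vector* $c$ counts the uses of each arc, with $c_*=1$, and its length is $|c|=c(E)$. If $M_c$ is the number of routes with vector $c$, the *route series* and the impulse response are

$$
F(x)=\sum_c M_c\,x^c,\qquad g_t=\sum_{c:\ \tau\cdot c=t}M_c\,\theta^c. \tag{2}
$$

A *packing* is a set of node-disjoint cycles of $\bar\Gamma$. Two distinct arcs are *compatible* if some packing contains both, and *incompatible* otherwise.

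**A1 (Topology).** For an integer $\Delta\ge1$:

- (a) Every node is reached from $\mathsf i$, and reaches $\mathsf o$, by paths in $\Gamma$ with at most $\Delta$ arcs.
- (b) Every $e\in E$ has a *bypass*, that is, a path in $\Gamma$ from $e^-$ to $e^+$ that avoids $e$, with at most $\Delta$ arcs. For a loop the empty path qualifies.
- (c) Any two compatible arcs lie in a packing with at most $\Delta$ arcs.

**A2 (Gains).** For all $e\in E$, $|\theta_e|\ge\alpha>0$. At every node, the absolute gains of the entering arcs of $\Gamma$ sum to at most $\rho<1$.

**A3 (Delays).** The delays are independent random integers in $[T,2T]$, and none takes any single value with probability greater than $1/W$.

We put $Q=\alpha^{-\Delta}$. If the paths in (a) and (b) exist at all, A1 holds with $\Delta=n+2$, so (c) only affects the value of $\Delta$. Assumption A3 allows arbitrary nominal delays of comparable size, each perturbed uniformly over $W$ consecutive values.

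The method is given $\Delta$ and $T$. As in [1], it has a non-sparse step, a selection step and a refinement step.

**1) Estimate the echoes.** Let $H=20\Delta T$ and compute

$$
\hat g_t=\frac1{N-t}\sum_{j=t+1}^N y_ju_{j-t},\qquad 0\le t\le 2H.
$$

Let $\mathcal E=\{t:|\hat g_t|>N^{-1/3}\}$ and $\mathcal E_0=\mathcal E\cap[0,H]$.

**2) Find the structure.**

*(a) Arcs.* Call an integer $z$ a *move* if $|z|\le2\Delta T$ and, for some $t$, we have $t,t+z\in\mathcal E_0$ but $t+2z\notin\mathcal E$. Put

$$S(z)=\{t\in\mathcal E_0:t+z\in\mathcal E\}.$$

For each inclusion-maximal set of this form, create an arc $e$ and choose a move $z_e$ that gives the set. Add the return arc, and label each $t\in\mathcal E_0$ by

$$
\hat c_e(t)=\#\{1\le j\le10:\ t+jz_e\in\mathcal E\},\qquad \hat c_*(t)=1.
$$

Let $\mathcal L$ be the set of $t$ whose labels are all at most 9. Let $Z$ be the span of the vectors $\hat c(t)$, $t\in\mathcal L$.

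*(b) Compatibility.* Put $\hat F(x)=\sum_{t\in\mathcal L}\hat g_tx^{\hat c(t)}$. For $e\ne f$ define

$$
\Xi^{ef}[F]=F_{ee}F_f^2-2F_{ef}F_eF_f+F_{ff}F_e^2. \tag{3}
$$

Inspect the monomials of $\Xi^{ef}[\hat F]$ that have degree at most $7\Delta+2$ and all exponents at most 6. Declare $e,f$ compatible if one of their coefficients exceeds $N^{-1/3}$ in absolute value.

*(c) Nodes.* Extend each single arc, and each incompatible pair, greedily to a maximal set $K$ of pairwise incompatible arcs. Form the polytope

$$
\mathcal P=\{c\in Z:\ c\ge0,\ c(K)\le1\text{ for all these }K\}. \tag{4}
$$

Delete redundant inequalities $c(K)\le1$ one at a time, and let $K_1,\dots,K_l$ be the sets that remain. Put

$$Z^+=\{(c,c(K_1),\dots,c(K_l)):c\in Z\}.$$

The $l$ new coordinates are called *wires*.

*(d) Wiring.* Find a directed graph $\Gamma'$ with circulation space $Z^+$, as explained in Appendix A. Call $(e,f)$ a *turn* if $f$ immediately follows $e$ on some cycle of $\Gamma'$. Build a diagram with a gain–delay block for each arc created in (a), and a unit block for each wire. For every turn $(e,f)$, add the output of $e$ to the input of $f$. The external input replaces the output of $*$, and the external output is the input of $*$.

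**3) Fit and refine.** Use the $t\in\mathcal L$ with $|\hat c(t)|\le3\Delta$, and compute their multiplicities $M_{\hat c(t)}$ from the diagram. Take for $\hat\tau$ a vertex of the polyhedron

$$\{\hat\tau\ge1:\ \hat\tau\cdot\hat c(t)=t\text{ for these }t\}.$$

Find signs with $\hat s^{\hat c(t)}=\operatorname{sgn}\hat g_t$ by elimination modulo 2. Let $\tilde\beta$ minimize

$$
\max_t\big|\,b\cdot\hat c(t)-\ln(|\hat g_t|/M_{\hat c(t)})\big|
$$

over $b\in\mathbb R^m$. The return arc keeps unit gain and zero delay throughout.

Let $g(b)$ be the impulse response of the diagram with delays $\hat\tau_e$ and gains $\hat s_e\exp(b_e)$. Let $\mu(b)\in\mathbb R^N$ be its response to $u$, with Jacobian $J(b)$. The final estimate is the Gauss–Newton iterate

$$
\hat\beta=\tilde\beta+J(\tilde\beta)^\dagger\big(y-\mu(\tilde\beta)\big).
$$

If any step cannot be carried out, the method reports failure.

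The idea behind Step 2 is the following. Replacing an arc by its bypass shifts an echo by a fixed time, and the replacement is possible exactly for the echoes that use the arc. This reveals the arcs and the cycles that they form. The transfer function also depends on which cycles touch, and (3) extracts this information from the amplitudes. Parts (c) and (d) then build a diagram in which exactly the right cycles touch.

*Remark 2.1:* Without some condition such as A1(b), the number of arcs is not determined. Two arcs in series through a node with no other arcs act as one arc.

*Remark 2.2:* The assumptions do not make the wiring unique. Subsystems in cascade may be interchanged, and a subsystem with one entrance and one exit may be transposed. The general result therefore concerns the model family.

## III. Theoretical Analysis

Theorems 3.1–3.3 and Corollary 3.1 assume A1–A3 and

$$
N\ge C_0\,(\Delta T+Q^{120}), \tag{5}
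$$

where $C_0$ depends only on $\rho$. They hold simultaneously on a *regular event*, defined in Appendix A, whose probability is at least

$$
1-176\,Q^{100}/W-1/N. \tag{6}
$$

The size of the network may grow with $N$.

### A. Consistency

**Theorem 3.1 (Consistency):** Assume A1–A3 and (5). On the regular event, the method terminates without failure after a number of arithmetic operations polynomial in $N$, and

$$
\sum_{t=0}^\infty|g_t(\tilde\beta)-g_t|\le CQ^3\sqrt{\ln N/N}.
$$

### B. Sparseness

**Theorem 3.2 (Exact structure):** Assume A1–A3 and (5). On the regular event, the diagram has exactly $m$ gain–delay blocks. They can be matched with the arcs of $\Gamma$ so that:

1. The route series of the diagram equals $F$ in all degrees.
2. The delays $\hat\tau_e$ are positive integers.
3. For every route vector $c$, we have $\hat\tau\cdot c=\tau\cdot c$ and $\hat s^c=\operatorname{sgn}\theta^c$.

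In particular, varying the gains of the diagram generates the same transfer functions as varying the gains in (1).

**Corollary 3.1 (Exact wiring):** Assume in addition that $\Gamma$ has no loops and that the simple undirected graph underlying $\bar\Gamma$ is 3-connected. Then graph realization applied to $Z$ returns $\bar\Gamma$, up to the names of the nodes and reversal of all arcs. The estimated delays are exact up to time shifts of the hidden signals. The gains $\hat s_e\exp(\tilde\beta_e)$ have relative error at most $CQ^3\sqrt{\ln N/N}$, up to rescaling of the hidden signals.

Reversal here also exchanges $\mathsf i$ and $\mathsf o$. None of these transformations changes the transfer function, so no method can resolve them.

### C. Oracle property

Let $\beta_e=\ln|\theta_e|$ and $J=J(\beta)$. Given the input, $J^TJ$ is the Fisher information for $\beta$ when the wiring, delays and signs are known.

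**Theorem 3.3 (The Oracle property):** Assume A1–A3 and (5). On the regular event, $J$ has rank $m-n$, and

$$
\big\|J\big(\hat\beta-\beta-J^\dagger\eta\big)\big\|_2\le CQ^{15}\frac{\ln N}{\sqrt N}\le N^{-1/3}.
$$

Given the input and the system, $J^\dagger\eta$ is exactly Gaussian with covariance $(J^TJ)^\dagger$. Thus all identifiable combinations of the log-gains attain the Cramér–Rao bound of the known structure, up to a remainder that vanishes in the information metric.

### D. Size of the requirements

The quantity $Q$ is polynomial in $m$ if $\Delta$ is bounded and $1/\alpha$ is polynomial in $m$. The same is true for the following deep networks when $\alpha$ is fixed.

**Proposition 3.1:** Suppose that all in-degrees and out-degrees of $\Gamma$ are at most $k$, and that every arc has some bypass. Suppose also that every set $S$ containing at most half of the nodes has at least $h|S|$ entering arcs and at least $h|S|$ leaving arcs, where $h>0$. Then A1 holds with $\Delta=O_{k,h}(\ln(n+2))$.

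The exponents in (5) and (6) are not optimized, but requirements of both kinds are necessary.

**Theorem 3.4 (Lower bounds):**

1. For all large $n$ there is a family of networks satisfying A1, A2 and the conditions on the graph in Corollary 3.1, with fixed $\alpha,\rho$ and $\Delta=O(\ln n)$, for which the following holds. For any distribution of the delays on $[T,2T]$, a method that recovers each graph up to relabelling and reversal with probability at least $1/2$ needs
$$T\ln^2(N+1)\ge\kappa\, n\ln n,$$
where $\kappa>0$ is an absolute constant.
2. For $\alpha\le1/4$ and $\Delta\ge3$ there are two networks satisfying A1 and A2 such that, for any delays, finding $m$ with probability at least $2/3$ in both needs $N\ge\alpha^2Q/9$.

For the family in part 1, delays of order $n^{1-\gamma}$ with $\gamma>0$ therefore require a sample size exponential in $n^{\gamma/2}$. Uniform random delays of a sufficiently large polynomial order allow polynomial sample size and time.

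## IV. Example

We trace Step 2 by hand, for exact data. Let two parallel arcs $e,f$ join $\mathsf i$ to $\mathsf o$, and add two loops $a,b$. In system I, $a$ is at $\mathsf i$ and $b$ is at $\mathsf o$. In system II, both are at $\mathsf o$. Then

$$
F^{\rm I}=\frac{x_*(x_e+x_f)}{(1-x_a)(1-x_b)},\qquad F^{\rm II}=\frac{x_*(x_e+x_f)}{1-x_a-x_b}.
$$

The two systems have the same echo times. The moves $\tau_f-\tau_e$, $\tau_e-\tau_f$, $-\tau_a$ and $-\tau_b$ reveal the four arcs, and in both cases $Z=\{c:c_e+c_f=c_*\}$.

The amplitudes separate them. Indeed, $\Xi^{ab}[F^{\rm II}]=0$, whereas $\Xi^{ab}[F^{\rm I}]$ begins with $2x_*^3(x_e+x_f)^3$. Step 2(c) retains the single inequality $c_*+c_a+c_b\le1$ for system II. For system I it retains $c_*+c_a\le1$ and $c_*+c_b\le1$.

For system I, a graph with circulation space $Z^+$ is a ring of four pieces in any order. These are the return arc, the pair $e,f$, and two wires carrying the feedback arcs $a$ and $b$. If the two wires are adjacent, their feedback cycles touch, and the graph has the wrong transfer function. However, the backward passage from one feedback arc into the other lies on no cycle. Step 2(d) omits it and obtains $F^{\rm I}$.

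## V. Conclusions

Sparse estimation with the Oracle property is possible without an identifiable full model. For contractive networks with bypasses and sufficiently spread random delays, one scalar record determines the model family at a cost polynomial in $Q$. In the loopless 3-connected case it also determines the wiring up to reversal. The optimal exponents, and the treatment of arcs without a bypass, remain open.

## Appendix A. Preliminaries

### Cited results

We use Menger's theorem, the integrality of network flows and of difference constraints, and polynomial time linear programming [12]. We also use the following three results.

*Mason's formula* [13]. Sum, over all packings including the empty one, the product of the arc variables times $(-1)^{\text{number of cycles}}$. This is the determinant of the identity minus the weighted adjacency matrix of $\bar\Gamma$. Write it as $D-U$, where $-U$ collects the terms containing $x_*$. Then $F=U/D$. Both $D$ and $U$ are affine in each variable, and $D(0)=1$.

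*Whitney's theorem* [14]. Two undirected graphs without isolated nodes that have the same edges and circuits are related by a sequence of three operations: separating at a cut node, joining two components at a node, and twisting one side of a two-node cut.

*Graph realization* [15]. Given the fundamental circuits of a graph with respect to a spanning tree, a graph with those fundamental circuits can be found in polynomial time.

Together, the last two results realize the circulation space of any connected directed graph in polynomial time. A reduced row echelon basis of the space consists of signed fundamental circuits. Realizing their supports gives an undirected graph with the same circuits. Whitney's operations preserve the circulation space if the arcs on a twisted side are reversed, so a correct orientation exists. One is found by solving linear equations modulo 2 for the signs along the fundamental circuits.

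Directed graphs with the same circulation space have the same cycles, since these are the minimal supports of nonzero nonnegative circulations.

### Routes

By Euler's theorem, $c$ is a route vector exactly when it is a nonnegative integer circulation of $\bar\Gamma$ with $c_*=1$ whose support in $E$ is connected.

Let $P_v$ and $P'_v$ be the vectors of shortest paths in $\Gamma$ from $\mathsf i$ to $v$ and from $v$ to $\mathsf o$. The *basic routes* are

$$
r_v=1_*+P_v+P'_v,\qquad r_e=1_*+P_{e^-}+1_e+P'_{e^+}.
$$

They have length at most $2\Delta+1$ and entries at most 2, and $r_e$ uses $e$ exactly once. Since $r_e-r_{e^-}=1_e+P'_{e^+}-P'_{e^-}$, flow conservation gives, for every circulation $c$,

$$
c=c_*r_{\mathsf i}+\sum_{e\in E}c_e\,(r_e-r_{e^-}). \tag{7}
$$

Following routes backwards from $\mathsf o$ and using A2 gives

$$
\sum_{|c|=\ell}M_c|\theta^c|\le\rho^\ell. \tag{8}
$$

By A1(b), some node has two entering arcs, so $\alpha<1/2$ and $Q\ge2^\Delta$. By (8), at most $2\alpha^{-\ell}$ routes have length at most $\ell$.

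### The regular event

Call the delays *nonresonant* if

$$
\tau\cdot\big(c+j(c''-c')-\tilde c\big)=0\quad\Longrightarrow\quad c+j(c''-c')=\tilde c
$$

for all integers $0\le j\le10$, all route vectors $c,c',c''$ of length at most $20\Delta$, and all route vectors $\tilde c$ of length at most $40\Delta$. A fixed nonzero vector on $E$ is orthogonal to $\tau$ with probability at most $1/W$. There are at most $11(2Q^{20})^3\,2Q^{40}=176Q^{100}$ vectors to consider.

Put $\varepsilon=\sqrt{\ln N/N}$, and take inner products over the times $1,\dots,N$. The Hanson–Wright inequality [16] says that a standard Gaussian quadratic form, whose matrix has operator norm at most 1 and squared Frobenius norm at most $N$, deviates from its mean by more than $Nx$ with probability at most $2\exp(-Nx^2/C)$, for $0<x\le1$. Hence, with probability at least $1-1/N$, for all $0\le s,t<N$,

$$
\big|\langle q^{-s}u,q^{-t}u\rangle-(N-t)\mathbf 1\{s=t\}\big|\le CN\varepsilon,\qquad |\langle q^{-t}u,\eta\rangle|\le CN\varepsilon. \tag{9}
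$$

The regular event is that the delays are nonresonant and (9) holds. This proves (6), and we assume the event through Appendix C.

By (8) and (9), $|\hat g_t-g_t|\le C\varepsilon$ for $t\le2H\le N/2$. For large $C_0$, condition (5) gives

$$
C\varepsilon<N^{-1/3}\le Q^{-40}/2. \tag{10}
$$

**Lemma A.1:** The set $\mathcal E_0$ consists of the route delays up to $H$, and each $t\in\mathcal E_0$ is the delay of a unique route vector $c(t)$. Let $t',t''\in\mathcal E_0$, put $z=t''-t'$ and $d=c(t'')-c(t')$, and suppose $|z|\le2\Delta T$. Then, for $t\in\mathcal E_0$ and $0\le j\le10$,

$$t+jz\in\mathcal E\iff c(t)+jd\text{ is a route vector}.$$

*Proof:* Routes with delay at most $H$ or $2H$ have length at most $20\Delta$ or $40\Delta$, respectively. Nonresonance with $j=0$ gives uniqueness up to $H$. At these delays $|g_t|=M_c|\theta^c|\ge Q^{-20}$, and at the other times up to $H$ we have $g_t=0$. So (10) gives the first claim.

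Next, $t+jz\le2H$. By nonresonance, the only possible route vector with this delay is $c(t)+jd$. The response at that time has magnitude at least $Q^{-40}$ if this is a route vector, and is zero otherwise. Apply (10) again. ∎

## Appendix B. Proof of Theorem 3.2

### The arcs

**Lemma B.1:** The maximal sets in Step 2(a) are the $m$ distinct sets $S_e=\{t\in\mathcal E_0:c_e(t)\ge1\}$, $e\in E$. With this matching, $\hat c_e(t)=\min\{c_e(t),10\}$, and $Z$ is the circulation space of $\bar\Gamma$.

*Proof:* Let $z$ be a move with witness $t$, and put $d=c(t+z)-c(t)$. If $d\ge0$, then $c(t)+2d$ has the same support as $c(t)+d$ and is a route vector. This contradicts $t+2z\notin\mathcal E$. Hence $d_e<0$ for some $e$, and $S(z)\subseteq S_e$ for every such $e$.

Conversely, fix $e$, and let $d$ be the vector of its bypass minus $1_e$. For any route vector $c$, the vector $c+d$ is a route vector exactly when $c_e\ge1$. So $z=\tau\cdot d$ is a move, witnessed by $r_e$, and $S(z)=S_e$.

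For $f\ne e$, replace each use of $f$ in $r_e$ by the bypass of $f$. The new route has length at most $5\Delta$, uses $e$ and avoids $f$. Thus $S_e\not\subseteq S_f$, and the first claim follows.

Now take any move with $S(z)=S_e$, and let $d$ be its vector. The only negative entry of $d$ is $d_e$, and $r_e+d\ge0$ forces $d_e=-1$. The nonnegative flow $d+1_e$ therefore contains a path from $e^-$ to $e^+$.

Let $c=c(t)$. If $j>c_e$, then $c+jd$ has a negative entry. If $j=1\le c_e$, it is a route vector because $S(z)=S_e$. If $2\le j\le c_e$, it is nonnegative, and its support is that of $c+d$, possibly without $e$. The path from $e^-$ to $e^+$ keeps this support connected, so $c+jd$ is again a route vector. This proves the formula for the labels.

The labelled vectors are thus route vectors, and they include all basic routes. By (7), they span the circulation space. ∎

### Compatibility

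**Lemma B.2:** Step 2(b) classifies every pair correctly.

*Proof:* Differentiating $U=DF$ gives

$$
DF_{ee}=-2D_eF_e,\qquad DF_{ef}=U_{ef}-D_{ef}F-D_eF_f-D_fF_e.
$$

Substitution in (3) yields

$$
D\,\Xi^{ef}[F]=2F_eF_fY,\qquad Y=D_{ef}F-U_{ef}. \tag{11}
$$

If $e,f$ are incompatible, then $D_{ef}=U_{ef}=0$, so $\Xi^{ef}[F]=0$.

Suppose they are compatible. Distinct packings have distinct monomials, so by A1(c) one of $D_{ef},U_{ef}$ has a term of degree at most $\Delta-2$. Order monomials by degree and then lexicographically. The least monomial of a product is then the product of the least monomials.

For $e\in E$, the series $F_e$ is $x_*$ times the series of walks from $\mathsf i$ to $e^-$ times that of walks from $e^+$ to $\mathsf o$. Its least monomial comes from shortest paths, so it has degree at most $2\Delta+1$ and exponents at most 2. These bounds also hold for $e=*$.

If $D_{ef}$ has a term of degree at most $\Delta-2$, then $Y_e=D_{ef}F_e$ shows that $Y$ has a term of degree at most $3\Delta$. Otherwise the least term of $U_{ef}$ survives in $Y$, with the same conclusion. The least monomial of $Y$ is also that of $DY=D_{ef}U-U_{ef}D$, so its exponents are at most 2. By (11), $\Xi^{ef}[F]$ has a nonzero integer coefficient at one of the inspected monomials.

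Replace $F$ by the series $\sum_cM_c\theta^cx^c$. This multiplies the coefficient of $x^d$ in (3) by $\theta_e^2\theta_f^2\theta^d$. The nonzero coefficient then has magnitude at least $\alpha^{7\Delta+6}\ge Q^{-13}$.

The inspected coefficients involve only route vectors with length at most $7\Delta+3$ and entries at most 8. Their delays all belong to $\mathcal L$, so we may truncate the series to $\mathcal L$. The truncated series and $\hat F$ differ by at most $C\varepsilon$ in each coefficient. Both have coefficient $\ell_1$ norm at most $C$, by (8) and because $|\hat g_t|\le2|g_t|$ on $\mathcal L$. Each differentiation multiplies a coefficient by at most 9. Since $\|ABB'\|_\infty\le\|A\|_\infty\|B\|_1\|B'\|_1$ for coefficient norms, each inspected coefficient has error at most $C\varepsilon$. Now apply (10). ∎

### The nodes

Let $\phi_v(c)$ be the inflow of a circulation $c$ at node $v$. Call $v$ *maximal* if the set of cycles of $\bar\Gamma$ through $v$ is not strictly contained in that of another node. The last part of the next proof adapts the chain–antichain argument of [17].

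**Lemma B.3:** For every maximal node $v$, one of the sets $K$ in (4) meets every cycle through $v$.

*Proof:* If some arc lies on all cycles through $v$, take the set $K$ grown from that arc. Assume there is no such arc.

Call a node *common* if it lies on every cycle through $v$. By maximality, a closed walk that avoids $v$ avoids all common nodes. Split $v$ into a source and a sink, and give unit capacity to all arcs and all noncommon nodes. No cut has capacity below 2. Hence there are arc-disjoint cycles $\gamma_1,\gamma_2$ through $v$ that share only common nodes. Their arcs $e,f$ entering $v$ are incompatible. Let $K$ be the set grown from this pair, and let $A$ be the set of arcs that lie on no cycle avoiding $v$.

*First, $K\subseteq A$.* Let an arc $a$ lie on a cycle $\sigma$ avoiding $v$. We show that $a$ is compatible with $e$ or with $f$. This is clear if $\sigma$ misses $\gamma_1$ or $\gamma_2$.

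Otherwise, take the subpath of $\sigma$ that contains $a$, runs from a node $p\in\gamma_i$ to a node $p'\in\gamma_j$, and has no interior node on $\gamma_1\cup\gamma_2$. Consider the segments of $\gamma_i$ from $v$ to $p$ and of $\gamma_j$ from $p'$ to $v$. If they share only $v$, the three pieces form a cycle containing $a$ and one of $e,f$.

If they share another node, that node lies on a closed walk avoiding $v$, so it is not common. Then $i=j$, and $p'$ precedes $p$ on $\gamma_i$. The subpath and the segment of $\gamma_i$ from $p'$ to $p$ form a cycle that avoids $v$, and hence all common nodes. It is disjoint from the other of $\gamma_1,\gamma_2$, which gives the required packing.

*Second, every cycle through $v$ meets $K$.* For $a,b\in A$, write $a<b$ if a path avoiding $v$, possibly empty, leads from $a^+$ to $b^-$. By the definition of $A$, $a<a$ is impossible.

Two arcs of $A$ are compatible exactly when they are comparable. Indeed, in a packing they must both lie on its cycle through $v$. Conversely, if $a<b$, join paths from $v$ to $a^-$, from $a^+$ to $b^-$ and from $b^+$ to $v$ by the arcs $a$ and $b$. A repeated node other than $v$ would put $a$ or $b$ on a closed walk avoiding $v$, so the result is a cycle.

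Suppose a cycle through $v$ misses $K$. List its arcs in $A$ as $a_1,\dots,a_r$, starting from $v$. By maximality of $K$, each is comparable with a member of $K$. The arc $a_1$ leaves $v$ and is above no arc, while $a_r$ enters $v$ and is below no arc. So $a_i<b$ and $b'<a_{i+1}$ for some $i$ and some $b,b'\in K$.

The arcs between $a_i$ and $a_{i+1}$ lie on cycles avoiding $v$. Hence $a_i^+$ and $a_{i+1}^-$ are in the same strong component of $\bar\Gamma-v$. It follows that $b'<b$, which is impossible for members of $K$. ∎

**Lemma B.4:** The space $Z^+$ is the circulation space of a graph $\Gamma^+$, obtained from $\bar\Gamma$ by splitting some nodes into an entrance and an exit joined by a wire. Cycles of $\Gamma^+$ are arc-disjoint exactly when the corresponding cycles of $\bar\Gamma$ are node-disjoint.

*Proof:* By integrality of flows,

$$\mathcal P_0=\{c\in Z:c\ge0,\ \phi_v(c)\le1\text{ for all }v\}$$

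is the convex hull of the packings. Each packing satisfies $c(K)\le1$, so $\mathcal P_0\subseteq\mathcal P$. Nonnegative circulations are nonnegative combinations of cycles. On them, every $\phi_v$ is therefore bounded by the inflow at a maximal node, and so by some $c(K)$, by Lemma B.3. Hence $\mathcal P=\mathcal P_0$.

Since $\bar\Gamma$ is strongly connected, it has a strictly positive circulation, and $\mathcal P$ has full dimension in $Z$. Each retained inequality thus defines its own facet, which does not contain the origin. In the description of $\mathcal P_0$, that facet must be $\phi_v=1$ for some $v$. So $c(K_i)=\phi_{v_i}(c)$ on $Z$, for distinct nodes $v_1,\dots,v_l$. Splitting these nodes gives $\Gamma^+$.

If two cycles of $\bar\Gamma$ share a node, their sum lies outside $\mathcal P$. It violates a retained inequality, so the cycles share a wire in $\Gamma^+$. The converse is immediate. ∎

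### The wiring

In particular, arc-disjoint cycles of $\Gamma^+$ are node-disjoint. The computed graph $\Gamma'$ need not have this property, as Section IV shows. The next lemma proves that keeping only the turns always repairs it.

**Lemma B.5:** A closed sequence of distinct arcs in which all consecutive pairs are turns is a cycle of $\Gamma'$.

*Proof:* Suppose the sequence passes through a node $w$ more than once. Cut it at its visits to $w$, and remove closed subwalks from the interior of each piece. This gives $r\ge2$ arc-disjoint cycles $\gamma_1,\dots,\gamma_r$ through $w$. If $\gamma_i$ enters $w$ by $e_i$ and leaves by $f_i$, then $(e_i,f_{i+1})$ is a turn for every $i$, with indices modulo $r$. Among all families with these properties, choose one with $r$ minimal. None of the arcs $e_i,f_i$ is a loop, because a loop forms a turn only with itself.

Call the nonloop arcs entering $w$ in $\Gamma'$ *up* arcs, and those leaving it *down* arcs. Every cycle has at most one of each. An up arc and a down arc form a turn exactly when some cycle contains both.

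From now on we work in $\Gamma^+$. Every circulation has equal totals on up and down arcs. Hence there is a potential on the nodes of $\Gamma^+$ that rises by 1 along up arcs, falls by 1 along down arcs, and is constant along the others.

The cycles $\gamma_1,\gamma_2$ are node-disjoint in $\Gamma^+$. They cannot be joined by three node-disjoint undirected paths. If they were, the cycles and paths would form a subdivision of the triangular prism, which is 3-connected. By Whitney's theorem, the same arcs would form the same subdivision in $\Gamma'$, up to their order along the subdivided edges. Then $\gamma_1$ and $\gamma_2$ could not share $w$.

Let $\sigma$ be a cycle containing $e_1$ and $f_2$. Deleting these two arcs leaves two disjoint paths between $\gamma_1$ and $\gamma_2$, at potentials differing by 1. By Menger's theorem, there are a node $p$ on the higher path and a node $p'$ on the lower path that together meet all undirected paths between $\gamma_1$ and $\gamma_2$.

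Let $E_1$ consist of $\gamma_1$ and all arcs with an end in an undirected component of $\Gamma^+-\{p,p'\}$ that meets $\gamma_1$. Let $E_2$ be the remaining arcs. Then $\gamma_2\subseteq E_2$, and the two parts share only the nodes $p,p'$.

A cycle with arcs in both parts consists of a path from $p'$ to $p$ in one part and a path from $p$ to $p'$ in the other. The first contains its up arc and the second its down arc. For $\sigma$, the first path lies in $E_1$. If it lay in $E_2$ for some other cycle, then both $E_1$ and $E_2$ would contain closed walks through $p$. This would give two arc-disjoint cycles through $p$, which Lemma B.4 excludes. Therefore *a cycle whose up arc is in $E_2$ has its down arc in $E_2$*.

In particular, $e_i\in E_2$ implies $f_{i+1}\in E_2$. Since $f_1\in E_1$, we have $e_r\in E_1$, whereas $e_2\in E_2$. Let $j$ be the first index with $2<j\le r$ and $e_j\in E_1$. Then $f_j\in E_2$, so $\gamma_j$ contains a path in $E_2$ from $p$ to $p'$ through $f_j$.

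Join this path to the path of $\sigma$ from $p'$ to $p$. The result is a cycle containing $e_1$ and $f_j$, so $(e_1,f_j)$ is a turn. The family $\gamma_1,\gamma_j,\dots,\gamma_r$ now contradicts the minimality of $r$. ∎

### Completion of the proof

Let $R_{fe}=1$ if $(e,f)$ is a turn, and $R_{fe}=0$ otherwise. Let $X$ be diagonal, with entries $x_e$ for the arcs of $\bar\Gamma$ and 1 for the wires. By Lemma B.5, $\det(I-XR)$ is the signed sum over families of arc-disjoint cycles of $\Gamma'$. The graphs $\Gamma'$ and $\Gamma^+$ have the same cycles, so Lemma B.4 gives

$$\det(I-XR)=D-U.$$

No cycle consists of wires alone, so the diagram is well posed. By Mason's formula its route series is $U/D=F$.

The true delays and signs solve the equations of Step 3, which include those of all basic routes. By (7), every solution agrees with them on all route vectors. The solutions of the delay equations are therefore

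$$\hat\tau_e=\tau_e+\pi(e^-)-\pi(e^+),\qquad \pi(\mathsf i)=\pi(\mathsf o)=0.$$

The conditions $\hat\tau\ge1$ are difference constraints on $\pi$ with integer bounds. The polyhedron is nonempty and contains no line, so it has vertices, and they are integral. ∎

## Appendix C. Proofs of Theorem 3.1, Corollary 3.1 and Theorem 3.3

For $\delta\in\mathbb R^m$ define the seminorm $\|\delta\|_\circ=\sup_c|\delta\cdot c|/|c|$, where $c$ ranges over all route vectors. By (7),

$$
\|\delta\|_\circ\le3\max_{r\text{ basic}}|\delta\cdot r|. \tag{12}
$$

The amplitudes used in Step 3 are at least $Q^{-3}$, so their logarithms have errors at most $CQ^3\varepsilon$. Put $\tilde\delta=\tilde\beta-\beta$. Comparing the minimizer $\tilde\beta$ with $\beta$ gives

$$
\max_{r\text{ basic}}|\tilde\delta\cdot r|\le CQ^3\varepsilon,\qquad \|\tilde\delta\|_\circ\le CQ^3\varepsilon. \tag{13}
$$

By (5), this is smaller than both $\tfrac12\ln(1/\rho)$ and $1/(3\Delta)$. Theorem 3.2 gives

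$$g_t(b)=\sum_{\tau\cdot c=t}M_c\,\theta^c\exp\big((b-\beta)\cdot c\big).$$

For $b$ on the segment from $\beta$ to $\tilde\beta$, termwise differentiation and (8) yield

$$
\|g'(b)\delta\|_1\le C\|\delta\|_\circ,\qquad \|g''(b)[\delta,\delta']\|_1\le C\|\delta\|_\circ\|\delta'\|_\circ. \tag{14}
$$

*Proof of Theorem 3.1:* The error bound follows from (13) and (14).

There are at most $N$ echoes and at most $N$ moves. Step 2 uses set comparisons, products of three polynomials with at most $N$ terms, $O(m^2)$ linear programs, graph realization and reachability tests. Each multiplicity $M_c$ in Step 3 is found by recursion over the at most $2^{3\Delta}\le Q^3$ subvectors of $c$ on $E$. The remaining operations are linear programming, simulation and linear algebra. All of this is polynomial in $N$. ∎

*Proof of Corollary 3.1:* By Whitney's theorem, $Z$ determines the underlying graph. Any two arcs lie on a circuit, and $Z$ determines their relative orientation along it. Only a global reversal remains.

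The statement about delays was shown in Appendix B. For the log-gains, put $\pi(v)=\tilde\delta\cdot P'_v$. Then

$$\tilde\delta_e+\pi(e^+)-\pi(e^-)=\tilde\delta\cdot(r_e-r_{e^-}),$$

with $\pi(\mathsf o)=0$ and $\pi(\mathsf i)=\tilde\delta\cdot r_{\mathsf i}$. By (13), the left side remains $O(Q^3\varepsilon)$ when $\pi(\mathsf i)$ is replaced by zero. The same identity modulo 2 handles the signs, with zero error. ∎

*Proof of Theorem 3.3:* For a summable causal sequence $h$, let $hu\in\mathbb R^N$ denote the filtered input. By (9),

$$
\|hu\|_2\le C\sqrt N\|h\|_1,\qquad |\langle hu,\eta\rangle|\le CN\varepsilon\|h\|_1, \tag{15}
$$

and

$$\|hu\|_2^2\ge\frac N2\sum_{t\le N/2}h_t^2-CN\varepsilon\|h\|_1^2.$$

Take $h=g'(b)\delta$, with $b=\beta$ or $b=\tilde\beta$. At the delay of a basic route $r$, we have $|h_t|\ge Q^{-3}|\delta\cdot r|/3$. Since $Q^6\varepsilon$ is small, (12) and (14) give

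$$
C^{-1}Q^{-3}\sqrt N\,\|\delta\|_\circ\le\|J(b)\delta\|_2\le C\sqrt N\,\|\delta\|_\circ. \tag{16}
$$

The kernel of $J$ is thus the annihilator of the route vectors, and $\operatorname{rank}J=\dim Z=m-n$.

Put $\delta^o=J^\dagger\eta$. Then $\|J\delta^o\|_2^2=\langle J\delta^o,\eta\rangle\le CN\varepsilon\|\delta^o\|_\circ$, so (16) gives $\|\delta^o\|_\circ\le CQ^6\varepsilon$.

Write $\tilde J=J(\tilde\beta)$. By Taylor's formula, (14) and (15),

$$y-\mu(\tilde\beta)=\eta-\tilde J\tilde\delta+\zeta,\qquad \|\zeta\|_2\le C\sqrt N\|\tilde\delta\|_\circ^2.$$

Let $\omega=\hat\beta-\beta-\delta^o$. The normal equations for $\hat\beta$ and $\delta^o$ are

$$\tilde J^T(\tilde J\omega+\tilde J\delta^o-\eta-\zeta)=0,\qquad J^T(\eta-J\delta^o)=0.$$

They imply

$$
\|\tilde J\omega\|_2^2=\langle(\tilde J-J)\omega,\ \eta-J\delta^o\rangle+\langle\tilde J\omega,\ \zeta-(\tilde J-J)\delta^o\rangle.
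$$

By (14), $(\tilde J-J)\delta=hu$ for a sequence with $\|h\|_1\le C\|\tilde\delta\|_\circ\|\delta\|_\circ$. By (15), the right side is therefore at most

$$
CN\|\omega\|_\circ\|\tilde\delta\|_\circ\big(\varepsilon+\|\delta^o\|_\circ+\|\tilde\delta\|_\circ\big)\le CNQ^9\varepsilon^2\|\omega\|_\circ.
$$

The lower bound in (16) gives $\|\omega\|_\circ\le CQ^{15}\varepsilon^2$. The upper bound then gives $\|J\omega\|_2\le CQ^{15}\ln N/\sqrt N$. Since $Q^{15}\le N^{1/8}$, this is at most $N^{-1/3}$ for large $C_0$. ∎

## Appendix D. Proofs of Proposition 3.1 and Theorem 3.4

*Proof of Proposition 3.1:* Put $\ell=\ln(n+2)$. We first show that, after deleting $j$ arcs from $\Gamma$ and adding any others, all finite distances are $O(j+\ell)$.

Suppose that $w$ is reachable from $v$. The forward ball around $v$ gains at least one node per step until it contains $w$. Once it has $2j/h$ nodes, it grows by a factor of at least $1+h/(2k)$ per step, until it holds more than half of the nodes. The backward ball around $w$ behaves in the same way, so the balls meet after $O(j+\ell)$ steps. Taking $j=0$ and $j=1$ proves A1(a) and A1(b).

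For A1(c), form a bipartite graph on two copies of the nodes. It has an edge $(e^-,e^+)$ for each arc of $\bar\Gamma$, and an idle edge $(v,v)$ for each node. Packings correspond to perfect matchings.

Let $e,f$ be compatible, and let $\mathcal M$ be the matching of a shortest cycle through $e$. It has $O(\ell)$ nonidle edges. If $f\in\mathcal M$, we are done. Otherwise, comparison with a matching containing both arcs gives an $\mathcal M$-alternating cycle through $f$ that avoids $e$.

Such alternating cycles are the directed cycles of the graph obtained by contracting $\mathcal M$ and deleting all arcs at the node formed by $e$. This graph retains all but $O(\ell)$ arcs of $\Gamma$. So there is such a cycle of length $O(\ell)$. Switching along it gives a packing with $O(\ell)$ arcs that contains $e$ and $f$. ∎

*Proof of Theorem 3.4, part 1:* Fix an undirected bounded degree expander on $n+2$ nodes, and make it 3-connected by adding the square of a spanning cycle. Replace each edge by two opposite arcs. For a permutation $\pi$ without fixed points, add the arcs $v\to\pi(v)$, and then double every arc. Let $k$ bound the degrees, and give all arcs the gain $1/(2k)$. The resulting networks $\Gamma_\pi$ satisfy the stated conditions, with $\rho=1/2$, by Proposition 3.1.

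Choose $\pi$ uniformly. An isomorphism from $\Gamma_\pi$ to a given graph embeds the fixed connected expander in that graph, and the embedding determines $\pi$. There are at most $(n+2)(2k)^{n+1}$ embeddings. Each class under relabelling and reversal therefore has probability at most $\exp(-n\ln n+O(n))$. By Fano's inequality, success with probability $1/2$ requires mutual information at least $\tfrac12n\ln n-O(n)$ between the network and the data.

Let $\ell=\lceil\log_2(N+1)\rceil$. By (8), the response after lag $2T\ell$ has $\ell_1$ norm at most $1/N$. Form $g^\sharp$ by discarding this tail and rounding the other coefficients to multiples of $1/N$. There are at most $(N+1)^{2T\ell}$ possible values of $g^\sharp$. The Kullback–Leibler divergence between the data laws for $g$ and $g^\sharp$ is at most

$$\frac N2\sum_{t<N}(g_t-g_t^\sharp)^2\le1.$$

The mutual information is hence at most $2T\ell\ln(N+1)+1$, which proves the claim. ∎

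*Proof of Theorem 3.4, part 2:* Take cascades of $\Delta-2$ and of $\Delta-1$ links, each link consisting of two parallel arcs with gain $\alpha$. Both satisfy A1, and A2 with $\rho=1/2$. Their impulse responses have $\ell_1$ norm at most $(2\alpha)^{\Delta-2}\le\alpha^{(\Delta-2)/2}$. The divergence between their data laws is thus at most $2N\alpha^{\Delta-2}$.

Success with probability $2/3$ in both cases requires total variation distance at least $1/3$. By Pinsker's inequality the divergence must be at least $2/9$, so $N\ge\alpha^2Q/9$. ∎
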